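# THE RATE OF CONVERGENCE OF PMLEs FOR DEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a condition on the Hellinger entropy with bracketing, the exponential inequality for penalized likelihood ratios is extended from independent to arbitrarily dependent observations. Dependence adds one term, the $\chi^2$ divergence of the average predictive law from the marginal law, which involves neither the model nor the penalty. This term leaves the rate unchanged for stationary ergodic Markov chains with square integrable transition densities. It has the optimal order for functions of fractional Gaussian noise with long memory.

**1. Introduction.** Shen and He [15] proved an exponential inequality for penalized likelihood ratios of independent observations. They deduced the Hellinger rate $\max(\varepsilon_n,\lambda_n^{1/2})$, where $\varepsilon_n$ solves an entropy equation and $\lambda_n$ is the weight of the penalty. We remove the assumption of independence, keeping the estimate and the entropy as they are.

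Penalized likelihood was brought into density estimation by Good and Gaskins [6]. The entropy method for likelihood ratios is developed in Wong and Shen [18] and van de Geer [17]; see Kaji [9] for a recent refinement for independent data.

General results for dependent data usually rest on mixing. Doukhan, Massart and Rio [5] and Chen and Shen [3] combine mixing conditions with bracketing and moment conditions. Deb and Mukherjee [4] allow slow mixing, and obtain bounds in which entropy and dependence interact. Lecestre [11] bounds the Hellinger risk of $\rho$-estimators by subsampling, which reduces the effective sample size. Ziemann et al. [21] avoid this reduction in the leading term for least squares, under mixing and a norm equivalence on the class. For kernel estimates from linear processes, dependence is known to contribute only an additive term, even under long memory (Hall and Hart [7], Wu and Mielniczuk [19]).

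We show that the effect is additive for penalized likelihood in any model satisfying the entropy condition, with no mixing and no bound on the likelihood ratios (Theorem 2.1). The added term is a $\chi^2$ divergence, so it is useful only when the predictive laws have densities. For convex models and penalties it can be replaced by a squared Hellinger distance, which is always finite (Corollary 2.2). For stationary, square integrable predictive densities we also dispense with entropy: any exponential bound for a symmetric statistic of independent data carries over at an explicit cost (Theorem 2.2). To our knowledge these results are new. They do not improve $\varepsilon_n$ itself, and they do not contain all the mixing results cited above.

Centering at predictive laws is the device of [19]. It was combined with bracketing by van de Geer [16] and by Phandoidaen and Richter [12]. The midpoint argument for convex models is from [17], and Hellinger oracle inequalities for the MLE in such models with independent data are due to Baraud and Birgé [1]. Unordered samples were compared with i.i.d. samples by de Bernardini, Gallesco and Popov [2] for certain Markov chains, and by Han and Niles-Weed [8] for independent variables with different laws. The proof of Theorem 2.2 is a sequential importance sampling argument, in the spirit of Radhakrishnan [14].

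Let $Y_1,\ldots,Y_n$ take values in a standard Borel space. For $\eta\in\Theta$, let $P_\eta$ be a law with density $p(\eta,y)$ with respect to a $\sigma$-finite measure $\mu$. Given $J:\Theta\to[0,\infty)$ and $\lambda_n>0$, put

$$\tilde L_n(\eta)=\frac1n\sum_{i=1}^n\log p(\eta,Y_i)-\lambda_nJ(\eta).$$

A *penalized maximum likelihood estimate* (PMLE) with tolerance $a_n\geq0$ is a measurable $\hat\theta_n$ such that

$$\tilde L_n(\hat\theta_n)\geq\sup_{\eta\in\Theta}\tilde L_n(\eta)-a_n>-\infty.\tag{1.1}$$

Thus the criterion ignores the dependence. Section 2 contains the general results, and Section 3 applies them to time series.

**2. Convergence properties under dependence.** Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $h(\eta,\theta)=h(P_\eta,P_\theta)$. A *bracket of size $u$* is the set of functions lying everywhere between two functions whose $L_2(\mu)$-distance is at most $u$. Let $H(u,k)$ be the logarithm of the least positive number of such brackets covering $\{p^{1/2}(\eta,\cdot):J(\eta)\leq k\}$. Probabilities of non-measurable sets are outer probabilities.

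Let $(\mathcal G_i)_{i\leq n}$ be any filtration to which the observations are adapted. Fix an integer $\tau\geq1$ and put $N=n/\tau$; the main case is $\tau=1$. Let $P_i$ be the conditional law of $Y_i$ given $\mathcal G_{i-\tau}$. The *average predictive law* is the random measure

$$\bar P=\frac1n\sum_{i=1}^nP_i.$$

For $\theta\in\Theta$ and $1\leq B\leq\infty$, define

$$\Delta_B(\theta)=\sup\Big\{2\int g\,d(\bar P-P_\theta)-\int g^2dP_\theta:\ g\text{ bounded and measurable},\ |g|\leq B\Big\}.$$

The supremum may be restricted to a countable class, so it is measurable. We have

$$\Delta_\infty(\theta)=\chi^2(\bar P,P_\theta),\qquad \Delta_2(\theta)\leq8h^2(\bar P,P_\theta).\tag{2.1}$$

Here $\chi^2(P,Q)=\int(dP/dQ-1)^2dQ$ if $P\ll Q$, and is infinite otherwise. The equality is the usual variational formula. For the inequality, write $dP-dQ=(\sqrt{dP}-\sqrt{dQ})^2+2\sqrt{dQ}(\sqrt{dP}-\sqrt{dQ})$. For $|g|\leq2$ this gives $\int g\,d(P-Q)\leq2h^2(P,Q)+2h(P,Q)\|g\|_{L_2(Q)}$.

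Finally, for finite $B$ let

$$\ell_B(\eta,\theta)=\frac1n\sum_{i=1}^n\log\min\{p(\eta,Y_i)/p(\theta,Y_i),\,B^2\},$$

where a ratio with zero denominator is read as $\infty$. Let $\ell_\infty$ be the increasing limit of $\ell_B$.

ASSUMPTION 2.1. The number $\varepsilon_n$ satisfies $N\varepsilon_n^2\geq2^9$. For every real $k\geq1$, with $L=L(k)=2^{-9}(\varepsilon_n^2+\lambda_n(k-1))$,

$$\int_L^{L^{1/2}}H^{1/2}(u,k)\,du\leq N^{1/2}L\ \text{ if }L<1,\qquad\text{and}\qquad H(\max(L,L^{1/2}),k)\leq4NL.\tag{2.2}$$

For $\tau=1$ the first inequality is the condition of [15], up to numerical constants. It implies the second when $L\leq1/4$. No condition for $L\geq1$ is stated in [15], but one is needed: otherwise densities with a large penalty could have arbitrarily large likelihood.

THEOREM 2.1. *Let Assumption 2.1 hold, and let the joint law of the observations be arbitrary. Fix $\theta\in\Theta$, $1\leq B\leq\infty$ and $x>0$. Outside a set of probability at most $e^{-x}$, for all $\eta\in\Theta$,*

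$$\ell_B(\eta,\theta)\leq-\tfrac12h^2(\eta,\theta)+\tfrac12\big(\varepsilon_n^2+\lambda_nJ(\eta)\big)+8\Delta_B(\theta)+10x/N.\tag{2.3}$$

*In particular, if each $Y_i$ has law $P_\theta$ and $\varepsilon^2\geq8(\varepsilon_n^2+\lambda_nJ(\theta))$, then*

$$P\Big(\sup_{h(\eta,\theta)\geq\varepsilon}e^{n(\tilde L_n(\eta)-\tilde L_n(\theta))}\geq e^{-n\varepsilon^2/8}\Big)\leq e^{-N\varepsilon^2/80}+P\big(\chi^2(\bar P,P_\theta)>\varepsilon^2/64\big).\tag{2.4}$$

Proof. We may assume that $B<\infty$. Indeed, after $\Delta_B$ is replaced by the larger $\Delta_\infty$, the sets on which (2.3) fails increase with $B$, and their union is the corresponding set for $B=\infty$.

Write $Q=P_\theta$, $q=p(\theta,\cdot)$ and $\Delta=\Delta_B(\theta)$. Let $\|\cdot\|$ be the norm of $L_2(Q)$ and $\mathbb P_n$ the empirical measure. Integrals are written as $Qg$.

For a fixed bounded $g$, the variable $\exp\{g(Y_i)-P_i(e^g-1)\}$ has conditional mean at most 1 given $\mathcal G_{i-\tau}$. So the product of these variables over a residue class modulo $\tau$ has mean at most 1. Hölder's inequality gives $E\exp\{N(\mathbb P_ng-\bar P(e^g-1))\}\leq1$, and hence

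$$P\big(\mathbb P_ng>\bar P(e^g-1)+z/N\big)\leq e^{-z}.\tag{2.5}$$

The definition of $\Delta$, applied to $G/4$, shows that simultaneously for all $G$ with $|G|\leq4B$,

$$\bar PG\leq QG+\|G\|^2/8+2\Delta.\tag{2.6}$$

For $\eta\in\Theta$ put $h=h(\eta,\theta)$ and $v=\min\{(p(\eta,\cdot)/q)^{1/2},B\}$. Then

$$Q(v-1)\leq-h^2/2,\qquad\|v-1\|\leq h,\qquad\|v\|\leq1.$$

Fix $k\geq1$ and $L=L(k)$, so that $NL\geq1$. We claim that, outside an event of probability at most $e^{-NL-x}$, every $\eta$ with $J(\eta)\leq k$ satisfies

$$\tfrac12\mathbb P_n\log v\leq-h^2/8+32L+2\Delta+5x/(2N).\tag{2.7}$$

First suppose that $L<1$. Put $\sigma=L^{1/2}$, $\sigma_l=2^{-l}\sigma$ and $H_l=H(\sigma_l,k)$. Let $M\geq0$ be the least integer with $\sigma_M\leq4L$. For each $l\leq M$ fix a minimal covering by brackets of size $\sigma_l$, and let $u_l$ be the upper end of a bracket containing $p^{1/2}(\eta,\cdot)$. Define

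$$v_l=\min\{B,\,u_0q^{-1/2},\ldots,u_lq^{-1/2}\},$$

with $v_l=B$ where $q=0$. Then $v_0\geq\cdots\geq v_M\geq v$ and $\|v_l-v\|\leq\sigma_l$. As $\eta$ varies, $(v_0,\ldots,v_l)$ takes at most $\exp(H_0+\cdots+H_l)$ values. Put

$$f=\frac{1+v_0}2,\qquad g_l=\frac{v_l-v_{l-1}}{1+v_0}\quad(1\leq l\leq M).$$

Then $g_l\leq0$, $\|g_l\|\leq\sigma_{l-1}$ and $\sum g_l\geq-1$. Moreover,

$$\tfrac12\log v\leq\log\frac{1+v_M}2\leq\log f+\sum_{l=1}^Mg_l.$$

Let $z_l=H_0+\cdots+H_l+l+1+NL+x$, and for $l\geq1$ let $t_l=(2z_l/N)^{1/2}/\sigma_{l-1}$. Apply (2.5) to every possible $\log f$ with $z=z_0$, and to every possible $t_lg_l$ with $z=z_l$. The exceptional events have total probability at most $e^{-NL-x}$. Outside them,

$$\tfrac12\mathbb P_n\log v\leq\bar PG+\frac{z_0}N+\sum_{l=1}^M\frac{z_l}{t_lN},\qquad G=f-1+\sum_{l=1}^M\frac{e^{t_lg_l}-1}{t_l}.\tag{2.8}$$

The random measure $\bar P$ now acts on the single function $G$, and we can bound the norm of $G$ without reference to the entropy.

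For $g\leq0$ and $t>0$ we have $g\leq(e^{tg}-1)/t\leq\min(0,g+tg^2/2)$. Therefore $-3/2\leq G\leq B/2$ and

$$\|G\|\leq\tfrac12\|v_0-1\|+\|v_0-v_M\|\leq(h+3\sigma)/2.$$

The identity

$$f-1+\sum_{l=1}^Mg_l=\frac{v_M-1}2+\frac{(v_0-v_M)(v_0-1)}{2(1+v_0)}$$

gives

$$QG\leq-\frac{h^2}4+2L+\frac{\sigma(h+\sigma)}2+\sum_{l=1}^M\frac{t_l\sigma_{l-1}^2}2.$$

Insert these bounds into (2.6) and (2.8). Using $\sigma h/2\leq h^2/16+L$, $\|G\|^2/8\leq h^2/16+9L/16$ and $z_0\leq6NL+x$, we obtain

$$\tfrac12\mathbb P_n\log v\leq-\frac{h^2}8+11L+2\Delta+\frac xN+\Big(\frac2N\Big)^{1/2}\sum_{l=1}^M\sigma_{l-1}z_l^{1/2}.$$

If $M=0$, the last sum is empty. Otherwise $\sigma_{M+1}>L$, and (2.2) yields $\sum_{l=0}^M\sigma_lH_l^{1/2}\leq2N^{1/2}L$. Since $\sigma\leq N^{1/2}L$,

$$\sum_{l=1}^M\sigma_{l-1}z_l^{1/2}\leq4\sum_{l=0}^M\sigma_lH_l^{1/2}+4\sigma+2\sigma(NL+x)^{1/2}\leq N^{1/2}(14L+x/N).$$

This proves (2.7) for $L<1$.

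Now suppose that $L\geq1$. Define $v_0$ as before, but from brackets of size $L$. Put $f=(1+v_0)/(2+L)$ and $G=f-1$. Since $\|f\|\leq1$, we have $QG\leq0$ and $\|G\|^2\leq2$. Also $\frac12\log v\leq L/2+\log f$. Apply (2.5) with $z=5NL+x$ to the at most $e^{4NL}$ functions $\log f$, and then use (2.6). Outside an event of probability at most $e^{-NL-x}$,

$$\tfrac12\mathbb P_n\log v\leq L/2+1/4+2\Delta+5L+x/N.$$

As $h^2\leq2$, (2.7) follows again.

Choose $k_j$ so that $L_j:=L(k_j)=2^jL(1)$ for $j\geq0$. Then $\sum_je^{-NL_j}\leq1$. So, outside an event of probability at most $e^{-x}$, (2.7) holds for all the $k_j$ together. If $j$ is the least index with $J(\eta)\leq k_j$, then

$$L_j\leq2^{-8}\big(\varepsilon_n^2+\lambda_nJ(\eta)\big).\tag{2.9}$$

Multiplying (2.7) by 4 gives (2.3).

For (2.4), take $B=\infty$ and $x=N\varepsilon^2/80$. If (2.3) holds and $\Delta_\infty(\theta)\leq\varepsilon^2/64$, then $\tilde L_n(\eta)-\tilde L_n(\theta)\leq-\varepsilon^2/8-\varepsilon_n^2/2$ whenever $h(\eta,\theta)\geq\varepsilon$. ∎

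Remark. For i.i.d. observations, $\tau=1$ and the natural filtration give $\bar P=P_\theta$. The last term of (2.4) then vanishes, and we recover the inequality of [15] with explicit constants.

COROLLARY 2.1. *Let Assumption 2.1 hold, let each $Y_i$ have law $P_\theta$, and put $\delta_n=E\chi^2(\bar P,P_\theta)$. Then every PMLE satisfies*

$$Eh^2(\hat\theta_n,\theta)\leq2\big(\varepsilon_n^2+\lambda_nJ(\theta)+a_n\big)+16\delta_n.$$

Proof. By (1.1), $\ell_\infty(\hat\theta_n,\theta)\geq\lambda_n(J(\hat\theta_n)-J(\theta))-a_n$. Hence (2.3) gives, with probability at least $1-e^{-x}$,

$$h^2(\hat\theta_n,\theta)\leq\varepsilon_n^2+2\lambda_nJ(\theta)+2a_n+16\Delta_\infty(\theta)+20x/N.\tag{2.10}$$

Integrate in $x$ and note that $20/N\leq\varepsilon_n^2$. ∎

We call $(\Theta,J)$ *convex* if, for all $\eta,\zeta\in\Theta$ and $0\leq t\leq1$, some parameter has density $tp(\eta,\cdot)+(1-t)p(\zeta,\cdot)$ and penalty at most $tJ(\eta)+(1-t)J(\zeta)$.

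COROLLARY 2.2. *Let Assumption 2.1 hold and let $(\Theta,J)$ be convex. There is an absolute constant $C$ such that, for any joint law of the observations and any $x>0$, every PMLE satisfies*

$$h^2(P_{\hat\theta_n},\bar P)\leq C\Big\{\inf_{\zeta\in\Theta}\big[h^2(P_\zeta,\bar P)+\lambda_nJ(\zeta)\big]+\varepsilon_n^2+a_n+x/N\Big\}$$

*outside a set of probability at most $e^{-x}$.*

Proof. Fix any $\theta\in\Theta$, and compare $\hat\theta_n$ in (1.1) with the midpoint of $\hat\theta_n$ and $\theta$. Since $(2p/(p+q))^2\leq\min(p/q,4)$,

$$\ell_2(\hat\theta_n,\theta)\geq\lambda_n\big(J(\hat\theta_n)-J(\theta)\big)-2a_n.$$

By (2.3) and (2.1), inequality (2.10) therefore holds with $2a_n$ in place of $a_n$ and $8h^2(\bar P,P_\theta)$ in place of $\Delta_\infty(\theta)$.

For each $j$, (2.2) allows us to partition $\{J\leq k_j\}$ into at most $e^{4NL_j}$ sets of squared Hellinger diameter at most $2L_j$. (One set suffices if $L_j\geq1$.) In each set choose a point $\theta$ that minimizes $\lambda_nJ$ to within $\varepsilon_n^2$. Apply the preceding bound at all these points, with $x+5NL_j$ in place of $x$. The total exceptional probability is at most $e^{-x}$.

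Given $\zeta$, take the least $j$ with $J(\zeta)\leq k_j$, and the chosen point $\theta$ of the set containing $\zeta$. Then $h^2(\theta,\zeta)\leq2L_j$ and $\lambda_nJ(\theta)\leq\lambda_nJ(\zeta)+\varepsilon_n^2$. The result follows from (2.9) and the triangle inequality. ∎

Remark. Suppose in addition that every $P_i$ belongs to the model, with penalty at most $R$. Then so does $\bar P$, and Corollary 2.2 gives the two-sided statement

$$h(\hat\theta_n,\theta)=h(\bar P,P_\theta)+O_p\big((\varepsilon_n^2+\lambda_nR+a_n)^{1/2}\big).$$

In this case the distance of $\bar P$ from $P_\theta$ is the actual error caused by dependence.

The next result needs no entropy condition. Let $\tau=1$ and $Q=P_\theta$, and suppose that $P_i\ll Q$. Choose finite, jointly measurable densities $r_i=dP_i/dQ$, and put

$$D_i=\frac1{n-i+1}\sum_{j=i}^nr_i(Y_j),\qquad\Lambda_n=\sum_{i=1}^n\log D_i,\qquad\delta_l=E\Big\|\frac1l\sum_{i=1}^lr_i-1\Big\|^2_{L_2(Q)}.$$

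This agrees with the earlier definition of $\delta_n$. Almost surely $r_i(Y_i)>0$, so $D_i>0$.

THEOREM 2.2. *In this setting, every measurable symmetric function $T\geq0$ satisfies*

$$E\big[T(Y_1,\ldots,Y_n)e^{-\Lambda_n}\big]\leq\int T\,dQ^n.\tag{2.11}$$

*Hence $P(A)\leq e^xQ^n(A)+P(\Lambda_n>x)$ for every $x$ and every event $A$ invariant under permutations of the sample. If $(r_i)$ is stationary and $\delta_1<\infty$, then*

$$E\Lambda_n\leq\tfrac12\Big(n\delta_n+\sum_{l<n}\delta_l+\delta_1(1+\log n)\Big).\tag{2.12}$$

Proof. We show by downward induction on $i$ that

$$E\frac{T(Y_i,\ldots,Y_n)}{D_i\cdots D_n}\leq E\int T\,dQ^{n-i+1}$$

for every random function $T\geq0$ that is symmetric in its arguments and jointly measurable with respect to $\mathcal G_{i-1}$ and these arguments. For $i=n+1$ there is nothing to prove.

For the step, let $d(y_i,\ldots,y_n)$ be the mean of $r_i(y_i),\ldots,r_i(y_n)$, and set $T/d=0$ where $d=0$. The induction hypothesis applies to $(T/d)(Y_i,\cdot)$. Conditioning then on $\mathcal G_{i-1}$, we bound the left side by

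$$E\int(T/d)(Y_i,\cdot)\,dQ^{n-i}=E\int r_i(y_i)\,(T/d)\,dQ^{n-i+1}.$$

Since $T/d$ is symmetric, $r_i(y_i)$ may be replaced by $d$ in the last integral. This completes the induction and proves (2.11). The bound on $P(A)$ follows by taking $T=1_A$.

In the stationary case put $\gamma_j=E\int(r_1-1)(r_{1+j}-1)\,dQ$. For $j\geq i$, conditioning on $\mathcal G_{j-1}$ gives $Er_i(Y_j)=1+\gamma_{j-i}$. As $\log D_i\leq D_i-1$,

$$E\Lambda_n\leq\sum_{l=1}^n\frac1l\sum_{j=0}^{l-1}\gamma_j=\sum_{l=1}^n\frac{l^2\delta_l-(l-1)^2\delta_{l-1}+\delta_1}{2l},$$

where $\delta_0=0$. Summation by parts gives (2.12). ∎

COROLLARY 2.3. *Let $(r_i)$ be stationary with $\delta_1<\infty$, and let $\hat\theta_n$ be symmetric in the observations. Suppose that, for independent data, $Q^n\big(h^2(\hat\theta_n,\theta)>b_n+Kx/n\big)\leq e^{-x}$ for all $x>0$, with some $K>0$. Then, for the dependent data,*

$$Eh^2(\hat\theta_n,\theta)\leq b_n+2K(E\Lambda_n+\log2)/n.$$

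Proof. The function $T=\exp\{n(h^2(\hat\theta_n,\theta)-b_n)/(2K)\}$ has $Q^n$-integral at most 2. Apply (2.11) and Jensen's inequality. ∎

By (2.12), for fixed $K$ the added term is $O(n^{-\alpha})$ if $\delta_n=O(n^{-\alpha})$ with $0<\alpha<1$. It is $O(n^{-1}\log n)$ if $\delta_n=O(n^{-1})$. The bound $b_n$ is kept with constant 1, by whatever method it was obtained.

**3. Example: density estimation from a time series.** Let $\Theta$ consist of the functions $\eta\geq0$ on $[0,1]$ with $\int\eta^2=1$ whose Hölder norm $J(\eta)$ of order $m>0$ is finite, and let $p(\eta,\cdot)=\eta^2$. By Kolmogorov and Tihomirov [10], $H(u,k)\leq c(k/u)^{1/m}$. Take $\tau=1$, $\lambda_n=\varepsilon_n^2$ and $a_n\leq\varepsilon_n^2$. Then $L=L_0k$ with $L_0=2^{-9}\varepsilon_n^2$.

The integral in (2.2), divided by $L$, is at most a constant times

$$L_0^{-(2m+1)/(4m)},\qquad L_0^{-1}\log(1/L_0),\qquad L_0^{-1/(2m)}$$

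for $m>1/2$, $m=1/2$ and $m<1/2$, respectively. The second entropy in (2.2), divided by $L$, is at most $c\max(L_0^{-(2m+1)/(2m)},L_0^{-1/m})$. So Assumption 2.1 holds for $n\geq2$ when $\varepsilon_n$ is a large multiple of $n^{-m/(2m+1)}$, $n^{-1/4}(\log n)^{1/2}$ or $n^{-m/2}$, respectively. These are the rates of [15]. If the observations have marginal law $Q=P_\theta$, Corollary 2.1 gives

$$Eh^2(\hat\theta_n,\theta)\leq(4+2J(\theta))\varepsilon_n^2+16\delta_n.\tag{3.1}$$

The choice of $\lambda_n$ uses no knowledge of the dependence. The bounds on $\delta_n$ below hold for any model.

*Markov chains.* Let $(Y_i)_{i\geq0}$ be a stationary ergodic chain with a transition density $\pi\in L_2(Q\times Q)$ relative to $Q$. Its transition operator $\Pi$ is compact on $L_2(Q)$ and fixes only the constants. By the Fredholm alternative, $I-\Pi$ has a bounded inverse on the functions of mean zero.

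The $L_2(Q)$-valued function $F(y)=\pi(y,\cdot)-1$ is square integrable and has mean zero. Applying the inverse coordinatewise, we find a square integrable $U$ with $F=U-\Pi U$. Then

$$\sum_{i=1}^n(r_i-1)=\sum_{i=1}^n\big[U(Y_i)-\Pi U(Y_{i-1})\big]+U(Y_0)-U(Y_n).$$

The sum on the right is a martingale, so $\delta_n\leq9E\|U(Y_0)\|^2/n$. Thus the rate for independent data holds, with no logarithmic loss.

If moreover $\sup_y\|\pi(y,\cdot)\|<\infty$, then $U=F+\Pi U$ is bounded. By Pinelis [13], a Hilbert space valued martingale $S_n$ with $S_0=0$ and increments bounded by $b$ satisfies $P(\|S_n\|\geq t)\leq2\exp(-t^2/(2nb^2))$. The right side of (2.4) is therefore at most $Ce^{-cn\varepsilon^2}$, with constants depending only on the chain.

*Gaussian sequences.* Let $Y_i=\varphi(X_i)$, where $\varphi$ is measurable and $(X_i)_{i\in\mathbb Z}$ is a stationary standard Gaussian sequence with correlations $\rho_j$. Let $\mathcal G_i$ be generated by $X_j$, $j\leq i$. Put $Z_i=E(X_i\mid\mathcal G_{i-1})$, and assume that $s^2=\operatorname{Var}(X_i-Z_i)>0$. Applying $\varphi$ cannot increase a $\chi^2$ divergence, so it suffices to bound $\delta_n$ for the $X_i$.

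Let $\Sigma$ and $\Gamma$ be the covariance matrices of $(X_1,\ldots,X_n)$ and $(Z_1,\ldots,Z_n)$. The case $s=1$ is that of independence, so let $w=(1-s^2)^{1/2}>0$. Mehler's formula gives $r_i=\sum_{l\geq0}w^le_l(Z_i/w)e_l$, where the $e_l$ are the orthonormal Hermite polynomials. Hence

$$E\langle r_i-1,r_j-1\rangle=\frac{\Gamma_{ij}}{1-\Gamma_{ij}}\leq\Gamma_{ij}+\frac{\Gamma_{ij}^2}{s^2}.$$

In terms of operator norms, $\sum\Gamma_{ij}\leq n\|\Gamma\|$ and $\sum\Gamma_{ij}^2\leq n(1-s^2)\|\Gamma\|$. The innovations $X_i-Z_i$ are uncorrelated, so $\|\Gamma\|^{1/2}\leq\|\Sigma\|^{1/2}+s\leq2\|\Sigma\|^{1/2}$. Therefore

$$\delta_n\leq\frac{4\|\Sigma\|}{ns^2}\leq\frac8{ns^2}\sum_{j=0}^{n-1}|\rho_j|.$$

Summable correlations leave the rate unchanged. If $\rho_j=O(j^{-\alpha})$ with $0<\alpha<1$, and $m>1/2$, then (3.1) gives, uniformly over $J(\theta)\leq R$,

$$Eh^2(\hat\theta_n,\theta)=O\big(n^{-2m/(2m+1)}+n^{-\alpha}\big).\tag{3.2}$$

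In particular, long memory does not affect the rate when $\alpha\geq2m/(2m+1)$. This covers fractional Gaussian noise with Hurst index $1-\alpha/2$, which is not strongly mixing.

For large $R$, the first term of (3.2) is the minimax rate for independent data (see Yang and Barron [20]). We show that no estimate can avoid the second term when $\varphi$ is unknown. Suppose that $(X_i)$ has a spectral density $f(\omega)\geq c|\omega|^{\alpha-1}$ on $[-\pi,\pi]$, as fractional Gaussian noise does.

For $0\leq t\leq1$ take $\varphi_t(x)=(1+e^{-x-t})^{-1}$. The corresponding root densities $\theta_t$ have derivatives of every order bounded uniformly in $t$, because $\exp(-c\log^2y)$ vanishes at 0 faster than any power of $y$. So $J(\theta_t)\leq R$ for large $R$. Also $h^2(\theta_t,\theta_0)=2(1-e^{-t^2/8})$, and the Kullback–Leibler divergence between the two laws of the sample is $t^2\mathbf 1'\Sigma^{-1}\mathbf 1/2$. By Parseval's identity and the Cauchy–Schwarz inequality,

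$$\mathbf 1'\Sigma^{-1}\mathbf 1=\sup_{a\neq0}\frac{(\sum a_j)^2}{a'\Sigma a}\leq C\int_{-\pi}^{\pi}\frac{\min(n^2,\omega^{-2})}{f(\omega)}\,d\omega\leq C'n^\alpha.$$

For $t=n^{-\alpha/2}$ the divergence is bounded. Le Cam's two-point bound then shows that every estimate has squared Hellinger risk at least $c'n^{-\alpha}$ at $\theta_0$ or at $\theta_t$.

*Mixing alone does not suffice.* We close with a uniformly ergodic chain and a sequence of models for which the bound for independent data fails. Let $Q$ be uniform on $[0,1]$. At each step the stationary chain stays in place with probability $1/2$, and is otherwise drawn afresh from $Q$.

Divide $[0,1]$ into $K=\lceil e^{\sqrt n}\rceil$ equal intervals $I_j$. Let $\psi=\pm1$ on the two halves of $[0,1]$, and let $\varepsilon^2=(\log n)/(4\sqrt n)$. Take $J=0$, and let the model consist of the uniform density and the densities

$$p_j=(1-\varepsilon^2)(1+\varepsilon\psi)+\varepsilon^2K1_{I_j},\qquad1\leq j\leq K.$$

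Assumption 2.1 holds with $\tau=1$ and $\varepsilon_n^2$ of order $n^{-1/2}$.

Disjoint blocks of $\lceil\log n\rceil$ observations are constant independently, each with probability at least $n^{-\log2}$. So, with probability tending to 1, some block is constant. If $I_j$ contains its value, then

$$\sum_{i=1}^n\log p_j(Y_i)\geq(\log n)\log(\varepsilon^2K/2)+\varepsilon\sum_{i=1}^n\psi(Y_i)-3n\varepsilon^2=\big(\tfrac14+o_p(1)\big)\sqrt n\log n.$$

The maximum likelihood estimate is then one of the $p_j$, and each of these is at Hellinger distance at least $\varepsilon-K^{-1/2}$ from $Q$. Its squared error thus exceeds $\varepsilon_n^2$ by a factor of order at least $\log n$. Hence the control of $\delta_n$ in Corollary 2.1 cannot be replaced by a geometric mixing condition.

REFERENCES

[1] Y. Baraud and L. Birgé, *Rho-estimators revisited: General theory and applications*, Ann. Statist. 46 (2018), pp. 3767–3804.

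[2] D. F. de Bernardini, C. Gallesco and S. Popov, *On uniform closeness of local times of Markov chains and i.i.d. sequences*, Stochastic Process. Appl. 128 (2018), pp. 3221–3252.

[3] X. Chen and X. Shen, *Sieve extremum estimates for weakly dependent data*, Econometrica 66 (1998), pp. 289–314.

[4] N. Deb and D. Mukherjee, *Trade-off between dependence and complexity for nonparametric learning – an empirical process approach*, arXiv preprint (2024).

[5] P. Doukhan, P. Massart and E. Rio, *Invariance principles for absolutely regular empirical processes*, Ann. Inst. H. Poincaré Probab. Statist. 31 (1995), pp. 393–427.

[6] I. J. Good and R. A. Gaskins, *Nonparametric roughness penalties for probability densities*, Biometrika 58 (1971), pp. 255–277.

[7] P. Hall and J. D. Hart, *Convergence rates in density estimation for data from infinite-order moving average processes*, Probab. Theory Related Fields 87 (1990), pp. 253–274.

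[8] Y. Han and J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv preprint (2024).

[9] T. Kaji, *The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm*, arXiv:2601.17860 (2026).

[10] A. N. Kolmogorov and V. M. Tihomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14 (1959), pp. 3–86.

[11] A. Lecestre, *Robust estimation for ergodic Markovian processes*, arXiv preprint (2023).

[12] N. Phandoidaen and S. Richter, *Empirical process theory for nonsmooth functions under functional dependence*, Electron. J. Stat. 16 (2022), pp. 3385–3429.

[13] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. 22 (1994), pp. 1679–1706.

[14] J. Radhakrishnan, *An entropy proof of Bregman's theorem*, J. Combin. Theory Ser. A 77 (1997), pp. 161–164.

[15] X. Shen and K. He, *The rate of convergence of PMLEs*, Probab. Math. Statist. 17 (1997), pp. 21–28.

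[16] S. van de Geer, *Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes*, Ann. Statist. 23 (1995), pp. 1779–1801.

[17] S. van de Geer, *Empirical Processes in M-Estimation*, Cambridge University Press, Cambridge 2000.

[18] W. H. Wong and X. Shen, *Probability inequalities for likelihood ratios and convergence rates of sieve MLEs*, Ann. Statist. 23 (1995), pp. 339–362.

[19] W. B. Wu and J. Mielniczuk, *Kernel density estimation for linear processes*, Ann. Statist. 30 (2002), pp. 1441–1459.

[20] Y. Yang and A. Barron, *Information-theoretic determination of minimax rates of convergence*, Ann. Statist. 27 (1999), pp. 1564–1599.

[21] I. Ziemann, S. Tu, G. J. Pappas and N. Matni, *Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss*, Proc. 41st International Conference on Machine Learning (2024).
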